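# The worst-case trade-off between dimension reduction and variable selection in sparse partial least squares with a common threshold

Claude

*Autonomous unpublished manuscript*

**Summary.** The sparse partial least squares algorithm of Chun and Keleş is meant to produce few components and few variables at once. We determine how far this is possible for a univariate response when, as they propose, one relative threshold serves all components. For $s$ relevant variables, a well-conditioned design, enough observations and a fixed small error, the worst-case product of the number of components and the number of selected variables has order $s^2$. The lower bound covers every threshold simultaneously and any budget of components up to a small multiple of $s$. It holds in a Gaussian model for which ordinary partial least squares needs two components. We also find the boundary for uniformly consistent prediction over deterministic designs with bounded sparse eigenvalues and coefficient norm. If $p\ge n^5$, $s\log(p)/n\to0$ and $K\to\infty$, the best tuned fit with at most $K$ components is consistent if and only if $nK/\{s^2\log(p)\}\to\infty$.

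*Keywords:* Conjugate gradients; Dimension reduction; Greedy algorithm; Lower bound; Partial least squares; Variable selection

## 1. Introduction

Chun and Keleş (2010) showed that, in a factor model with $n$ observations and $p$ predictors, partial least squares (PLS) loses consistency when $p/n$ has a positive limit. Their remedy, sparse partial least squares (SPLS), alternates between admitting variables and refitting PLS with one more component. A variable is admitted if its covariance with the residual exceeds a fraction $\eta$ of the largest such covariance. To keep cross-validation feasible, the same $\eta$ is used at every step. They gave no error bound for SPLS, which leaves two questions:

(a) can $\eta$ always be tuned so that both the components and the selected variables are few, and

(b) what replaces the requirement $p/n\to0$?

Later theory covers PLS without selection (Cook and Forzani, 2019), related conjugate gradient estimators (Blanchard and Krämer, 2010) and sparse PLS with one component (Castelli *et al.*, 2023). The closest work on several steps concerns greedy algorithms. Blumensath and Davies (2009) studied the same relative threshold under the name of stagewise weak selection. As $\eta\to1$, SPLS becomes orthogonal matching pursuit, for which a multiple of $s$ steps suffices when $s$ coefficients are non-zero and the sparse eigenvalues are bounded (Zhang, 2011). At $\eta=0$ it is essentially PLS, which needs few steps but discards nothing. We know of no lower bound that rules out a good compromise between these extremes.

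We answer both questions in the worst case, for a univariate response and well-conditioned designs. With $K$ components, where $K$ lies between a large constant and a small multiple of $s$, SPLS can reach a fixed accuracy by selecting of the order of $s^2/K$ variables. In some models no value of $\eta$ does better, even if it is chosen with knowledge of the truth. Correspondingly, for $p\ge n^5$, the sample size must be large relative to $s^2\log(p)/K$ as well as to $s\log(p)$.

Section 2 describes the algorithm and gives the upper bound. The lower bound and the consistency boundary follow in Section 3, and Section 4 constructs the example behind them. Section 5 discusses the scope of the results. Proofs are collected in Appendix A.

## 2. Sparse partial least squares regression

### 2.1. Description of the algorithm

Let $Y=X\beta+f$, where $X$ is $n\times p$, and write
$$S=X^{\mathrm T}X/n,\qquad g=X^{\mathrm T}Y/n,\qquad \mathcal L(\hat\beta)=\|X(\hat\beta-\beta)\|^2/n .$$
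Unmarked norms are Euclidean or spectral. PLS with $k$ components on a set $\mathcal A$ of variables minimizes the residual sum of squares over the span of $g_{\mathcal A},S_{\mathcal{AA}}g_{\mathcal A},\ldots,S_{\mathcal{AA}}^{k-1}g_{\mathcal A}$ (Helland, 1990).

We study the SPLS–NIPALS algorithm with soft thresholding from Sections 4.1 and 4.2 of Chun and Keleş (2010). Fix $0\le\eta<1$, start from $\hat\beta_0=0$ and $\mathcal A_0=\emptyset$, and repeat the following for $k=0,1,\ldots$.

*Step 1*: compute $c_k=g-S\hat\beta_k$ and $\mu_k=\|c_k\|_\infty$.

*Step 2*: set $\mathcal A_{k+1}=\mathcal A_k\cup\{i:|c_{k,i}|>\eta\mu_k\}$.

*Step 3*: let $\hat\beta_{k+1}$ be the PLS fit on $\mathcal A_{k+1}$ with $k+1$ components, padded with 0s.

The original algorithm could also drop a variable whose fitted coefficient is exactly 0, which has probability 0 under normal errors. We call $c_{k,i}$ the *entry* of variable $i$, and the members of $\mathcal A_k$ *active*. The normal equations give $\hat\beta_k^{\mathrm T}c_k=0$.

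### 2.2. An upper bound on the numbers of components and variables

*Assumption 1* (of order $q$). Every principal submatrix of $S$ of size at most $q$ has its eigenvalues in $[1/\kappa,\kappa]$.

Given $\varepsilon\in(0,1)$, let $\hat k$ be the first $k\ge0$ at which the $s$ largest absolute entries of $c_k$ have Euclidean norm at most $\varepsilon/2$.

*Theorem 1.* There is a constant $C=C(\kappa,\varepsilon)$ with the following property. Let $\beta$ have at most $s$ non-zero coordinates and $\|\beta\|\le1$. Suppose that assumption 1 holds with order $q$ and that $q\|g-S\beta\|_\infty^2\le1/C$.

(a) If $0<\eta<1$ and $q\ge Cs/\eta^2$, then
$$\mathcal L(\hat\beta_{\hat k})\le\varepsilon,\qquad \hat k\le C(1+s\eta^2),\qquad|\mathcal A_{\hat k}|\le Cs/\eta^2 .$$

(b) If step 2 instead admits the $s$ variables with the largest absolute entries, and $q\ge Cs$, then $\mathcal L(\hat\beta_{\hat k})\le\varepsilon$, $\hat k\le C$ and $|\mathcal A_{\hat k}|\le Cs$.

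Taking $\eta^2$ of order $K/s$ in part (a) gives at most $K$ components and of the order of $s^2/K$ variables. Part (b) is included for comparison. The benefit of admitting a fixed number of variables is familiar from Needell and Tropp (2009) and Wang *et al.* (2012).

## 3. Limits of simultaneous dimension reduction and variable selection

### 3.1. A lower bound for all thresholds at once

Cross-validation could evade a bad example that was built for one value of $\eta$. The model in our main result does not depend on $\eta$.

*Theorem 2.* There are absolute constants $c,C>0$ such that, for all integers $K\ge1$ and $s\ge CK$, there is a model with the following properties. The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors of dimension $p\le s^4$, and $f\sim\mathcal N(0,I_n)$ is independent of $X$. The only eigenvalues of $\Sigma$ are $10^{-6}$ and 4. The vector $\beta$ has norm 1 and at most $s$ non-zero coordinates.

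If $n\ge Cs^6$ then, with probability at least $1-2\exp(-cn/s^2)$, one of the following holds for every $\eta\in[0,1)$ and every $1\le k\le K$:

(a) $\mathcal A_k$ contains at least $cs^2/K$ variables with $\beta_i=0$;

(b) $\mathcal A_k$ omits at least $\lfloor s/8\rfloor$ variables with $\beta_i\ne0$, and $\|\hat\beta_k-\beta\|\ge c$.

Thus the order $s^2/K$ from theorem 1 cannot be improved, and more data do not help. An accurate fit on $O(s)$ variables can require of the order of $s$ components. An accurate fit with a bounded number of components can require of the order of $s^2$ variables.

For each $s$ and $K$, this is a factor model of the kind that Chun and Keleş (2010) assumed. Since $\Sigma$ has two eigenvalues, the condition of Helland and Almøy (1994) holds, and population PLS recovers $\beta$ with two components.

### 3.2. The boundary for consistency

Fix $\kappa\ge10^6$. Let $\mathcal M_n$ consist of the pairs $(X,\beta)$ in which $X$ is deterministic and satisfies assumption 1 with order $\lfloor n/\{100\log(p)\}\rfloor$, and $\beta$ has at most $s$ non-zero coordinates and $\|\beta\|\le1$. Take $f\sim\mathcal N(0,I_n)$, and let $\mathcal L^*_K$ be the minimum of $\mathcal L(\hat\beta_k)$ over $0\le\eta<1$ and $0\le k\le K$.

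*Theorem 3.* Suppose that $p\ge n^5$ and $s\log(p)/n\to0$.

(a) If $K\to\infty$ and $nK/\{s^2\log(p)\}\to\infty$, then $\mathcal L_K^*\to0$ in probability, uniformly over $\mathcal M_n$.

(b) If $K\ge1$ and $nK/\{s^2\log(p)\}$ is bounded, then $P(\mathcal L_K^*\ge c)\to1$ for some $c>0$ and some sequence of models in $\mathcal M_n$.

By passing to subsequences, the rate condition in part (a) is necessary and sufficient when $K\to\infty$. In contrast, the lasso is consistent over $\mathcal M_n$ as soon as $s\log(p)/n\to0$ (Bickel *et al.*, 2009).

In the models of part (b), a set of at most $s$ columns supports $\beta$ and is orthogonal to all other columns. Every noise-free PLS direction vector is therefore sparse, which is the situation that SPLS was designed for.

## 4. Construction of the example

### 4.1. Motivation

A group of variables with entries near $s^{-1/2}$ stays inactive while some *decoy* has an entry of order $1/(\eta\sqrt s)$. Each step uses up a decoy, and a signal of unit strength can pay for about $s\eta^2$ of them. However, decoys that are visible together are admitted together. We therefore arrange them along a *track*, on which fitting one block of variables exposes the next block and a fresh decoy.

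One track works only for a narrow range of $\eta$, so we use a geometric family of tracks. A further chain of variables, the *fuse*, lowers the threshold gradually until a suitable track starts. The fuse also keeps $\mu_k$ well above the discrepancy between PLS and least squares. It adapts the tridiagonal examples that are used in lower bounds for gradient methods (Nesterov, 2004).

All of this is hidden at the first step, when the largest entry has order $s^{-1/2}$. A threshold that is small enough to escape the tracks can then be made to admit many irrelevant variables.

### 4.2. The covariance structure

Let $\gamma$ be a sufficiently small absolute constant, and let $s/K$ exceed a constant that depends on $\gamma$. From here on, constants in $O(\cdot)$ are absolute and do not depend on $\gamma$. Put
$$\rho=0.99,\qquad\phi=0.999,\qquad\theta=\phi^{1/4},\qquad t=\lfloor s/8\rfloor,\qquad b=t^{-1/2},$$
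$$\tau=\gamma^3/\sqrt s,\qquad\eta_0=\gamma^{-2}\sqrt{K/s},\qquad D=\gamma^4\eta_0^{1/3}/\sqrt K .$$
For the integers $l\ge0$ with $\theta^{3l}\ge\eta_0$, let $L_l=D\theta^{2l}$ and $M_l=D\theta^{-l}$. Then
$$\tau/\gamma\le L_l\le D\le M_l\le\gamma^4/\sqrt K. \tag{1}$$

Write $u(B)$ for the indicator vector of a set $B$, scaled to norm 1. Let $J(a_1,\ldots,a_m)=U^{\mathrm T}U$, where $U$ is upper bidiagonal with unit diagonal and superdiagonal $-a_1,\ldots,-a_m$. If $0\le a_i\le a<1$, its eigenvalues lie in $[(1-a)^2,(1+a)^2]$.

We define a matrix $\Sigma_0$ on the following *core* variables, together with a vector $h$. Anything left unspecified is 0.

(a) A set $T_1$ has $t$ variables and identity covariance. The fuse consists of variables $v_1,\ldots,v_K$. In the coordinates $(u(T_1),v_1,\ldots,v_K)$, the covariance is $J(\gamma,\phi,\ldots,\phi)$.

(b) Track $l\ge1$ has blocks $B_1,\ldots,B_K$, each of size $m_l=\lceil\{M_l/(\gamma L_l)\}^2\rceil$. Their covariance is $J(\rho,\ldots,\rho)$ in the coordinates $u(B_j)$, and $(1-\rho)I$ on the orthogonal complement. The vector $h$ equals $L_l$ on $B_1$ and $(1-\rho)L_l$ on the other blocks.

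(c) Track $l\ge1$ also has decoys $w_1,\ldots,w_K$ with identity covariance. The covariance of $w_j$ is $-\gamma_l$ with $u(B_j)$ and, for $j<K$, $\rho\gamma_l$ with $u(B_{j+1})$. Here $\gamma_l=M_l/(L_l\sqrt{m_l})\le\gamma$.

(d) Track 0 is as in part (b), with blocks of size $m_0=1$ and no decoys.

(e) A set $H$ has $t$ variables, identity covariance and $h_i=\tau$. Let $V$ be the union of $H$ and all tracks.

(f) A set $T_2$ has $\lceil4\gamma^4t\rceil$ variables and identity covariance. Its cross-covariance with $V$ is $-u(T_2)h^{\mathrm T}/\delta$, where $\delta=b|T_2|^{1/2}/2\in[\gamma^2,2\gamma^2]$.

Summing geometric series shows that the tracks contain $O(\gamma^2s)$ variables and that $\|h\|=O(\gamma^3)$. Hence the core has at most $s/2$ variables. The cross-covariances in parts (c) and (f) have norm $O(\gamma)$. The restriction of $\Sigma_0$ to $T_2\cup V$ therefore has its spectrum in $I_0=[10^{-5},3.97]$, and $\Sigma_0$ has its spectrum in $I_1=[(1-\phi)^2,(1+\phi)^2]\subset[10^{-6},4]$.

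Let $\sigma$ equal $b$ on $T_1$, $b/2$ on $T_2$ and 0 elsewhere, and put $\beta^0=\Sigma_0^{-1}\sigma$. Eliminating $V$ from this linear system gives $u(T_2)^{\mathrm T}\beta^0\ge\delta$. Consequently
$$\|\beta^0\|=O(1),\qquad \beta_i^0\ge\tau\quad(i\in H),\qquad\|\beta^0_H\|\ge\gamma^3/3. \tag{2}$$

*Proposition 1.* Let $\eta_0\le\eta<1$. Suppose that the predictors comprise the core and some *outer* variables, and let $E$ be the outer part of $\mathcal A_1$. Assume the following.

(a) On the core, $|g_i-\sigma_i|\le\tau$. For outer variables, $g_i=O(\tau)$. The core part of $\mathcal A_1$ lies in $T_1\cup T_2$.

(b) We have $\|g_E\|=O(\gamma^2)$. The restriction of $S$ to the core and $E$ is within $\tau$, in spectral norm, of $\Sigma_0\oplus\Sigma_E$, for some $\Sigma_E$ with spectrum in $[\frac12,\frac32]$.

(c) Whenever $1\le k<K$ and the outer part of $\mathcal A_k$ is $E$, all other outer variables have entries $O(\tau+\eta_0\|c_{k,E}\|)$.

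Then $\mathcal A_K\cap H=\emptyset$.

## 5. Discussion

Using one relative threshold was a computational convenience. Comparing theorem 1, part (b), with theorems 2 and 3 shows its cost: with a bounded number of components, it can multiply both the model size and the required sample size by a factor of order $s$. The proofs of theorems 1 and 2 remain valid when step 3 is a least squares fit. They therefore give the same trade-off for stagewise weak orthogonal matching pursuit.

These are worst-case results at a fixed accuracy, and the constants, including the condition number, have not been optimized. Columns are used as supplied, without standardization. The number of factors in theorem 2 grows with $s$, and theorem 3, part (b), uses a specially constructed design. We have not treated multivariate responses, the SIMPLS variant or thresholding by false discovery rate.

## Appendix A: Proofs of the theorems

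Two lemmas prepare for proposition 1. Given the active variables of a track, let $x^0$ be the vector, supported on its active block variables, for which $h-\Sigma_0x^0$ vanishes on those variables. We call the coordinates of $h-\Sigma_0x^0$ on the track its *ideal entries*.

*Lemma 1.* For any active set, the ideal entries of track $l$ lie in $[0,3L_l]$ on the blocks and in $[-M_l,M_l]$ on the decoys. If the active block variables are exactly $B_1\cup\ldots\cup B_i$, with $0\le i<K$, then the ideal entry is $L_l$ on $B_{i+1}$. If also $i,l\ge1$, it is $M_l$ on $w_i$.

*Proof.* Divide $h$ and $x^0$ by $L_l$. On $B_j$, let $h_j$ be the value of $h$, $x_j$ the mean of $x^0$ and $\pi_j$ the active fraction. Put $e=h-Jx$, where $J=J(\rho,\ldots,\rho)$. The scaled ideal entry of $a\in B_j$ is $e_j+(1-\rho)(x_j-x_a^0)$.

If $\pi_j=0$, then $x_j=0$. Otherwise $e_j=(1-\rho)(1/\pi_j-1)x_j$. So, on $\{j:\pi_j>0\}$, the vector $x$ solves a positive definite system with non-positive off-diagonal elements and a positive right-hand side. Such a matrix has an elementwise non-negative inverse. Hence $x\ge0$, and then $e\ge0$ in both cases.

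Let $y_j=x_j-\rho x_{j+1}$, with $x_{K+1}=0$, and let $z_j=1-y_j$. The ideal entry of $w_j$ is $M_ly_j$. We have $z_1=e_1$ and $z_j-\rho z_{j-1}=e_j$ for $j>1$. Thus $z_j\ge e_j\ge0$ and $z_{j+a}\ge\rho^az_j$, so that
$$0\le x_j=\sum_{a=0}^{K-j}\rho^a(1-z_{j+a})\le\sum_{a=0}^{K-j}\rho^a-z_j\sum_{a=0}^{K-j}\rho^{2a}.$$
This gives $z_j\le2$ and $(1-\rho)x_j\le1$, which prove the bounds.

In the special case, $e_j=0$ and $y_j=1$ for $j\le i$, and $y_j=0$ for $j>i$. Hence $e_{i+1}=1$. ∎

Now assume the hypotheses of proposition 1. Call $k\in\{1,\ldots,K\}$ *regular* if

- $\mathcal A_k$ is disjoint from $H$ and has outer part $E$,
- its fuse part is $\{v_1,\ldots,v_j\}$ for some $0\le j<k$, and
- it either contains $T_1$ or is disjoint from $T_2\cup V$.

For regular $k$, the identity $\hat\beta_k^{\mathrm T}S\hat\beta_k=\hat\beta_k^{\mathrm T}g$ gives $\|\hat\beta_k\|=O(1)$. So, on the core,
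$$c_k=\sigma-\Sigma_0\hat\beta_k+\xi,\qquad\|\xi\|_\infty=O(\tau),\qquad\|\xi\|=O(\gamma^3). \tag{3}$$
Write
$$r=\|c_{k,\mathcal A_k}\|,\qquad F=\gamma\phi^j,\qquad\omega=u(T_2)^{\mathrm T}\hat\beta_k/\delta .$$
By equation (3), fuse variables beyond $v_{j+1}$ have entries $O(\tau)$. Also, if $i\in V$ is inactive and $\Sigma_0$ links it to no active variable of $V$, then
$$c_{k,i}=\omega h_i+O(\tau). \tag{4}$$

*Lemma 2.* Let $k$ be regular and $T_1\subset\mathcal A_k$.

(a) We have $r=O(\gamma F+\tau)$, and the entry of $v_{j+1}$ is $F+O(\gamma F+\tau)$.

(b) We have $\omega=O(1)$, and inactive variables of $T_2$ have entries $b/2+O(\gamma b)$. If $T_2\subset\mathcal A_k$, then $\omega=1+O(\gamma+r/\delta)$.

(c) The entry of an inactive variable on track $l$ is $\omega$ times its ideal entry plus an error. For $l\ge1$, the error is $O(\gamma M_l+r)$ on decoys and $O(\gamma L_l+rL_l/M_l)$ on blocks. For $l=0$, it is $O(\tau+r)$.

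*Proof.* (a) Let $Q_i(x)$ be the leading minor of order $i$ of $J(\gamma,\phi,\ldots,\phi)-xI$, and let $Q=Q_{j+1}$. Then $Q(0)=1$, the degree of $Q$ is at most $k$, and
$$Q_{i+1}=(1+\phi^2-x)Q_i-\phi^2Q_{i-1}\qquad(i\ge2).$$
For $x\in I_1$, both characteristic roots of this recurrence have modulus $\phi$. On $I_0$ they are uniformly separated, so $Q=O(\phi^j)$ there. On a fixed complex neighbourhood of $I_1$ their moduli are at most $(1+\phi)/2$, so $Q=O(1)$ there.

Let $\tilde S$ and $\tilde\Sigma$ be the restrictions of $S$ and $\Sigma_0\oplus\Sigma_E$ to $\mathcal A_k$. Cauchy's integral formula and the resolvent identity give $\|Q(\tilde S)-Q(\tilde\Sigma)\|=O(\tau)$. By the Cayley–Hamilton theorem, $Q(\tilde\Sigma)$ annihilates the invariant subspace spanned by $u(T_1),v_1,\ldots,v_j$. On its orthogonal complement, $\tilde\Sigma$ has spectrum in $I_0$ and $g_{\mathcal A_k}$ has norm $O(\gamma^2)$. Hence
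$$\|Q(\tilde S)g_{\mathcal A_k}\|=O(\gamma^2\phi^j+\tau).$$
PLS minimizes the $\tilde S^{-1}$-norm of this vector over all polynomials of degree at most $k$ with value 1 at 0. The minimizing vector is $c_{k,\mathcal A_k}$, and the bound on $r$ follows.

Forward elimination along the fuse in equation (3) shows that the entry of $v_{j+1}$ is $F\{1+u(T_1)^{\mathrm T}\xi\}+O(\tau+r)$. This proves the second claim.

(b) Equation (3) on the active part of $T_2\cup V$ gives $\|\hat\beta_{k,T_2\cup V}\|=O(\delta+\gamma^3+r)=O(\gamma^2)$. Thus $\omega=O(1)$ and $h^{\mathrm T}\hat\beta_k/\delta^2=O(\gamma)$. An inactive variable of $T_2$ has entry $(b/2)(1+h^{\mathrm T}\hat\beta_k/\delta^2)+O(\tau)$. For the last claim, multiply equation (3) by $u(T_2)^{\mathrm T}$.

(c) Let $\|\cdot\|_*$ be the largest Euclidean norm over the links $B_i\cup\{w_i\}$ of the track. The restriction $G$ of $\Sigma_0$ to the active variables of the track is block tridiagonal in these links. Therefore $(I-G/4)^a$ has $\|\cdot\|_*$-operator norm at most $(2a+1)^{1/2}(1-10^{-6})^a$. Summing over $a$ shows that $G^{-1}$ has norm $O(1)$, as in Demko *et al.* (1984).

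On the active variables of the track, $G(\hat\beta_k-\omega x^0)$ equals $\xi-c_k$ plus $\omega$ times the ideal entries. For $l\ge1$, lemma 1 and expression (1) then give, on the track,
$$\|\hat\beta_k-\omega x^0\|_*=O(\tau\sqrt{m_l}+r+M_l)=O(M_l+r).$$
Within a track, the off-diagonal part of a row of $\Sigma_0$ involves at most three links. Its norm is $O(\gamma)$ for a decoy, and $O(m_l^{-1/2})=O(\gamma L_l/M_l)$ for a block variable. This gives the stated errors. Track 0 has no decoys, and the same argument gives $O(\tau+r)$. ∎

### A.1. Proof of proposition 1

We show by induction that every $k\le K$ is regular. Hypothesis (a) gives this for $k=1$, since the entries on $T_1$ exceed those on $T_2$. Below, $k<K$.

*Case 1: $\eta\ge1/50$.* Here $E$ is empty, so outer entries are $O(\tau)$. We add to the induction hypothesis that the active part of track 0 is an initial segment of length less than $k$.

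Suppose first that $T_1\not\subset\mathcal A_k$. By equation (3), the entries are $b+O(\gamma b)$ on the inactive part of $T_1$, $b/2+O(\tau)$ on $T_2$ and $O(\tau)$ on $V$. Only $v_{j+1}$ and members of $T_1\cup T_2$ can enter. If any member of $T_2$ enters, all of $T_1$ does. The hypothesis is preserved.

Now suppose that $T_1\subset\mathcal A_k$. Lemma 2, part (a), gives $r=O(\gamma\mu_k+\tau)$. The first inactive variable of track 0 has entry $\omega D+O(\tau+r)$, so
$$|\omega|D\le\{1+O(\gamma)\}\mu_k+O(\tau). \tag{5}$$
If $T_2\not\subset\mathcal A_k$, then $\mu_k\ge b/4$. Otherwise $\omega D=D+O(\gamma D+r)$, because $D\le\delta$, and inequality (5) gives $\mu_k\ge D/2$. In both cases $\tau\le2\gamma\mu_k$.

By equation (4), the later variables of track 0 have absolute entries at most $\{0.01+O(\gamma)\}\mu_k$. The set $H$, the later fuse variables and the outer variables have entries $O(\gamma\mu_k)$. None of these enters, as required.

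*Case 2: $\eta_0\le\eta<1/50$.* Now $T_1\cup T_2\subset\mathcal A_1$. Choose a track $l\ge1$ for which $L=L_l$ and $M=M_l$ satisfy
$$4\eta M\le L\le5\eta M,\qquad|\log(\eta\gamma\phi^a/L)|\ge\tfrac14\log(1/\phi)\quad\text{for all integers }a. \tag{6}$$
The first condition holds for at least two consecutive values of $l$. One of them satisfies the second, because $L_{l+1}/L_l=\phi^{1/2}$. Since $\theta^{3l}<0.1$, we also have $D\le M/2$.

We add three statements to the induction hypothesis. All hold for $k=1$.

(i) Tracks $l'$ with $L_{l'}<0.9\eta M$ have no active variables.

(ii) The active part of track $l$ is $B_1\cup\ldots\cup B_i$, for some $0\le i<k$, together with a subset of $\{w_a:a<i\}$.

(iii) If $i=0$, then $F\ge M$. If $i\ge1$, then $\eta F<L$.

Put $R=\max(F,M)$. Expression (1) and lemma 2 give
$$\tau=O(\gamma\eta M),\qquad r=O(\gamma R),\qquad\omega=1+O(\gamma R/M).$$
If $F\ge M$, then $v_{j+1}$ has entry $R+O(\gamma R)$. Otherwise $i\ge1$, and the inactive decoy $w_i$ has such an entry. Thus
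$$\mu_k\ge\{1-O(\gamma)\}R. \tag{7}$$

By equation (4) and hypothesis (c), the following variables have absolute entries at most $0.9\eta M+O(\gamma\eta R)$:

- the set $H$ and the tracks in statement (i);
- the blocks beyond $B_{i+1}$ and the decoys $w_a$, $a>i$, on track $l$;
- the fuse variables beyond $v_{j+1}$ and the inactive outer variables.

By inequality (7), none of them enters.

Any track not covered by statement (i) has $L_{l'}\ge0.18L$, and hence $M_{l'}=M(L/L_{l'})^{1/2}\le2.4M$. Its ideal block entries are at most $3D\le1.5M$. Active entries are at most $r$ in absolute value. Lemmas 1 and 2 therefore give
$$\mu_k\le\{1+O(\gamma)\}\max(F,2.4M), \tag{8}$$
whichever variables of those other tracks are active.

The same lemmas show that every variable of $B_{i+1}$ has entry $L+O(\gamma\eta R)$. By condition (6), there are two possibilities.

- If $\eta F\ge\phi^{-1/4}L$, then $i=0$ and $R=F$. By inequality (7), no member of $B_1$ enters. The next value of $F$ is at least $\phi F\ge M$.
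- If $\eta F\le\phi^{1/4}L$, then $\eta R\le L$, and inequality (8) gives $\eta\mu_k\le\{1+O(\gamma)\}\phi^{1/4}L$. All of $B_{i+1}$ enters, and $F$ does not increase.

In either case, statements (i)–(iii) and regularity hold at $k+1$. ∎

### A.2. Proof of theorem 1

Put $\xi=g-S\beta$. Let $n\Phi(B)$ be the squared norm of the projection of $Y$ on the columns in $B$. For $|B|\le q-s$ we have $\|g_B\|\le\kappa+1$, so $\Phi(B)\le C_0=\kappa(\kappa+1)^2$.

Suppose that $|\mathcal A_k|\le q-s$. Then $\|\hat\beta_k\|\le\kappa(\kappa+1)$. The trial polynomial $(1-x/\kappa)^k$ shows that the mean-squared residual of $\hat\beta_k$ exceeds that of least squares on $\mathcal A_k$ by at most $C_0(1-\kappa^{-2})^k$.

Let $\mathcal A_k\subset B\subset\mathcal A_{k+1}$ and $|B|\le q-s$. Adding $c_{k,B}/\kappa$ to $\hat\beta_k$ lowers the mean-squared residual by at least $\|c_{k,B}\|^2/\kappa$. Hence
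$$\|c_{k,B}\|^2\le\kappa\{\Phi(B)-\Phi(\mathcal A_k)+C_0(1-\kappa^{-2})^k\}.$$
Adding the corresponding inequalities for the earlier steps gives
$$\sum_{j<k}\|c_{j,\mathcal A_{j+1}}\|^2+\|c_{k,B}\|^2\le C_1=\kappa(1+\kappa^2)C_0. \tag{9}$$

Put $C_2=4C_1/\varepsilon^2$ and let $k<\hat k$. In part (a), $\mu_j>\varepsilon/(2\sqrt s)$ for $j\le k$. Each member of $B$ contributes more than $\eta^2\varepsilon^2/(4s)$ to inequality (9) at the step when it enters. So $|B|\le C_2s/\eta^2$. Inductively, $|\mathcal A_{k+1}|\le C_2s/\eta^2$, since otherwise we could choose $B$ of size $\lfloor C_2s/\eta^2\rfloor+1\le q-s$.

The largest entry of $c_j$ belongs to $\mathcal A_{j+1}$, so
$$\varepsilon^2/4<\|c_{j,\mathcal A_{j+1}}\|^2+s\eta^2\mu_j^2\le(1+s\eta^2)\|c_{j,\mathcal A_{j+1}}\|^2\qquad(j<\hat k).$$
Inequality (9) now gives $\hat k\le C_2(1+s\eta^2)$.

In part (b), $|\mathcal A_{k+1}|\le(k+1)s$, and with $B=\mathcal A_{k+1}$ every term in inequality (9) exceeds $\varepsilon^2/4$. Hence $\hat k\le C_2$.

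In both parts, at $k=\hat k$,
$$\mathcal L(\hat\beta_k)=\beta^{\mathrm T}c_k-(\beta-\hat\beta_k)^{\mathrm T}\xi\le\varepsilon/2+\{1+\kappa(\kappa+1)\}C^{-1/2}\le\varepsilon$$
when $C$ is sufficiently large. ∎

### A.3. Proof of theorem 2

We use the following bound (Davidson and Szarek, 2001). For $q\le m$, all singular values of an $m\times q$ standard normal matrix lie within $\sqrt q+x$ of $\sqrt m$, with probability at least $1-2\exp(-x^2/2)$.

Add two outer sets, $T_3$ of size $t$ and $T_4$ of size
$$N=\lfloor\gamma^6/(6\eta_0b)^2\rfloor=\lfloor\gamma^{10}st/(36K)\rfloor\ge t .$$
They are independent of the core, each has identity covariance, and their cross-covariance is $u(T_3)u(T_4)^{\mathrm T}/2$. Let $\beta$ equal $\beta^0$ on the core, $\gamma^3u(T_3)$ on $T_3$ and 0 on $T_4$. Each variable of $T_4$ then has covariance $\gamma^3/(2\sqrt N)\ge3\eta_0b$ with the response.

Call the resulting covariance matrix $\Sigma_1$. We reduce its spectrum to two points by a dilation in the manner of Halmos (1950). With $\lambda_-=10^{-6}$, $\lambda_+=4$ and $\Gamma=\{(\Sigma_1-\lambda_-I)(\lambda_+I-\Sigma_1)\}^{1/2}$, diagonalizing $\Sigma_1$ shows that
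$$\begin{pmatrix}\Sigma_1&\Gamma\\ \Gamma&(\lambda_-+\lambda_+)I-\Sigma_1\end{pmatrix}$$
has only the eigenvalues $\lambda_\pm$. Represent each new coordinate as $u(B)$, for its own block $B$ of $s^2$ *auxiliary* outer variables. Use covariance $\lambda_-I$ on the remaining directions, and extend $\beta$ by 0s. This defines $\Sigma$, with $p\le s^4$. Each auxiliary variable has a covariance vector of norm $O(1/s)$ with the non-auxiliary variables.

Take the error variance to be $\|\beta\|^2$, which lies between two absolute constants. Dividing $Y$ by $\|\beta\|$ gives the stated normalization and changes no active set. By the singular value bound, with the stated probability,
$$\|S-\Sigma\|\le1/s,\qquad\|g-\Sigma\beta\|\le1/s .$$
On this event, $b/2\le\mu_0\le2b$. Note also that $1/s\le\tau$ and $\eta_0b/2\ge\gamma^{-2}/s$.

If $\eta<\eta_0$, all of $T_4$ enters at the first step, which gives alternative (a).

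If $\eta\ge\eta_0$, no variable of the fuse or of $V$, and no auxiliary variable, enters at the first step. Hypotheses (a) and (b) of proposition 1 follow. For hypothesis (c), we have $\|\hat\beta_k\|=O(1)$, so the auxiliary entries are $O(1/s)$. We also have $\|\hat\beta_{k,E}\|=O(\gamma^3+\|c_{k,E}\|)$. Thus inactive variables of $T_3\cup T_4$ have entries
$$O(\tau+b\|\hat\beta_{k,E}\|)=O(\tau+\eta_0\|c_{k,E}\|).$$
Proposition 1 and expression (2) give alternative (b). ∎

### A.4. Proof of theorem 3

Write $\lambda=\{\log(p)/n\}^{1/2}$.

For part (a), $\|g-S\beta\|_\infty^2\le4\kappa\lambda^2$ with probability at least $1-2/p$. Fix $\varepsilon$ and apply theorem 1 with $\eta^2=\min\{\frac14,K/(2Cs)\}$ and $q=\lceil Cs/\eta^2\rceil$. Then $q\lambda^2\to0$, so its conditions hold for large $n$, and $\hat k\le C+K/2\le K$.

For part (b), the assumptions imply that $s/K\to\infty$, that $\lambda=o(\tau)$ and that $\eta_0b/\lambda$ is bounded. Choose a constant $\alpha\in(0,1]$ with $\alpha\|\beta^0\|\le1$ and $2\alpha\eta_0b\le\lambda$. Let
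$$X=\begin{pmatrix}(n\Sigma_0)^{1/2}&0\\0&Z\end{pmatrix},\qquad\beta=\begin{pmatrix}\alpha\beta^0\\0\end{pmatrix},\qquad f=\begin{pmatrix}f_1\\f_2\end{pmatrix},$$
where $Z$ is standard normal and independent of $f$. We prove the claim jointly over $Z$ and $f$. Fubini's theorem then supplies a deterministic sequence of matrices $Z$.

The following statements hold with probability tending to 1.

- All outer principal submatrices of $S$ of size at most $1/(100\lambda^2)$ have spectrum in $[\frac12,\frac32]$. To see this, take $x=\sqrt n/5$ in the singular value bound and use a union bound. Hence $(X,\beta)\in\mathcal M_n$.
- We have $\|f_1\|^2/n=o(1)$ and $\|f_2\|^2/n=1+o(1)$.
- On the core, $|g_i-\alpha\sigma_i|\le\lambda$, because $\Sigma_0$ has diagonal elements at most 2 and $p\ge n^5$.
- All outer $|g_i|$ are at most $2\lambda$, and at least $n$ of them exceed $\lambda$. Indeed, given $f$, they are independent and each exceeds $\lambda$ with probability $p^{-1/2+o(1)}$.

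Let $E^*$ consist of the $\lceil\alpha^2\gamma^4/\lambda^2\rceil$ outer variables with the largest $|g_i|$. The estimator $\hat\beta_0=0$ has loss at least $\alpha^2/4$, so let $k\ge1$.

*Case 1: $E^*\not\subset\mathcal A_1$.* The first threshold exceeds $\lambda$. Since $\mu_0\le2\alpha b$, we have $\eta\ge\eta_0$. Also $E\subset E^*$, and hypotheses (a) and (b) of proposition 1 hold for $Y/\alpha$.

We verify hypothesis (c) for all $\eta$ simultaneously. Condition on $f$ and on the outer $g_i$. This fixes a nested family of at most $n$ possible sets $E$, and the projections of the columns $Z_i$ orthogonal to $f_2$ remain independent standard normal.

For each such $E$, let $e_E$ be the least squares residual of $f_2$ on $Z_E$. Let $\Pi_E$ project on the span of $e_E$ and the vectors $(Z_EZ_E^{\mathrm T})^af_2$, $0\le a\le K$. The component of each $Z_i$ along $f_2$ has length $O\{\log(p)^{1/2}\}$. Normal and $\chi^2$ tail bounds therefore give, with probability tending to 1, for all these $E$ and all $i\notin E$,
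$$|Z_i^{\mathrm T}e_E|/n=O(\lambda),\qquad\|\Pi_EZ_i\|^2=O\{K+\log(p)\}.$$
When the outer active set is $E$,
$$f_2-Z_E\hat\beta_{k,E}=e_E+Z_ES_{EE}^{-1}c_{k,E}.$$
Because $S$ is block diagonal, $\hat\beta_{k,E}$ is a polynomial of degree less than $k$ in $S_{EE}$ applied to $g_E$. So the last term lies in the range of $\Pi_E$. Its norm is $O(\sqrt n\,\|c_{k,E}\|)$, and hence
$$c_{k,i}=O\Big[\lambda+\Big\{\frac{K+\log(p)}n\Big\}^{1/2}\|c_{k,E}\|\Big]=O(\alpha\tau+\eta_0\|c_{k,E}\|).$$
Proposition 1 applies, and $\mathcal L(\hat\beta_k)\ge10^{-6}\alpha^2\gamma^6/9$ by expression (2).

*Case 2: $E^*\subset\mathcal A_1$.* We bound the loss for any active set $\mathcal A\supset E^*$ and any positive number of components. Write $W=X_{\mathcal A}X_{\mathcal A}^{\mathrm T}/n=W_1\oplus W_2$ and $y=Y/\sqrt n=(y_1,y_2)$. Let $\nu_i$ be the spectral measure of $y_i$ under $W_i$. Both measures have mass $O(1)$. The measure $\nu_1$ is supported on $[0,4]$ and has mass at least $\alpha^2/4-o(1)$.

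The scaled PLS residual is $Q(W)y$, where $Q(x)=\prod_i(1-x/x_i)$. Here $0<x_1\le x_2\le\ldots$ are the eigenvalues of $S_{\mathcal{AA}}$ compressed to the PLS space. The residual is orthogonal to $WP(W)y$ for every polynomial $P$ of smaller degree than $Q$. With $e=\mathcal L(\hat\beta_k)^{1/2}+\|f_1\|/\sqrt n$,
$$\int Q^2\,\mathrm d\nu_1\le e^2,\qquad\int(1-Q)^2\,\mathrm d\nu_2\le e^2. \tag{10}$$
We may assume that $e\le\alpha/5$, since otherwise the loss is already bounded below.

Take $P(x)=Q(x)/(x_1-x)$, a device due to Nemirovskii (1986). For $x<x_1$ we have $0\le Q\le1-x/x_1$, so $xQP\le Q(1-Q)$. For $x\ge x_1$ we have $-xQP\ge Q^2$. Orthogonality, inequalities (10) and the Cauchy–Schwarz inequality yield
$$\int_{x\ge x_1}Q^2\,\mathrm d\nu_2\le\int_{x<x_1}Q(1-Q)\,\mathrm d(\nu_1+\nu_2)=O(e).$$
Together with inequalities (10), this shows that $\nu_2\{[x_1,\infty)\}=O(e)$.

The first of inequalities (10) also gives a point of $[0,4]$ at which $|Q|\le\frac12$. On $[0,x_1]$, the function $Q$ is convex and decreases to 0. Hence $1-Q(x)\ge\min(1,x)/8$ on that interval, and so
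$$\int\frac x{1+x}\,\mathrm d\nu_2=O(e).$$

However, $W_2-Z_{E^*}Z_{E^*}^{\mathrm T}/n$ is positive semidefinite and $x/(1+x)$ is operator monotone. The same integral is therefore at least
$$g_{E^*}^{\mathrm T}(I+S_{E^*E^*})^{-1}g_{E^*}\ge\tfrac25|E^*|\lambda^2\ge\tfrac25\alpha^2\gamma^4 .$$
Thus $e$ is bounded away from 0. Since $\|f_1\|/\sqrt n\to0$, so is the loss, uniformly in $\eta$ and $k$. ∎
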